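# The Speed Limit of Dissipative Avoidance Feedback Under First-Order Actuator Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipative Avoidance Feedback (DAF) keeps a double integrator collision-free at every speed by damping the velocity normal to the nearest obstacle. This paper determines how much of that guarantee survives a first-order actuator lag $\tau$, in compact workspaces of dimension $n\ge2$ with $\mathcal C^3$ boundary. We show that no avoidance profile provides both safety and a uniform velocity bound at initial speeds above $\varrho\sqrt{k_2/\tau}+O(1)$. Here $k_2$ is the nominal damping gain and $\varrho$ is the smallest radius of a ball enclosing a boundary component. Conversely, for steep profiles such as $d^{-3}$, small lag, and moderate initial acceleration and dissipation, safety and convergence to the target or the stalling set persist up to $(1-o(1))\kappa^{-1}\sqrt{k_2/\tau}$, where $\kappa$ is the largest boundary curvature. The two bounds agree asymptotically in sphere worlds. Along a spherical outer wall, we construct an open set of finite-time collisions for every profile, starting from a clearance independent of the controller. The original profile $d^{-1}$ is limited to speeds $O(\log(1/\tau))$. Finally, adding one curvature term to a steep DAF restores safety for every lag and every initial state.

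## I. Introduction

Reactive obstacle avoidance is usually designed for a robot that produces the commanded acceleration instantly. Artificial potential fields [2] and navigation functions [3] avoid obstacles by shaping the potential energy. A more recent family of controllers shapes the damping instead, with applications to landing [4], formation control [5], and the extension of kinematic planners to second-order robots [6]. The DAF controller of Smaili, Tang, Berkane and Hamel [1] adds to a PD law a damper that acts along the obstacle normal and stiffens as the distance decreases. Its safety guarantee has no restriction on speed. Its authors suggest agile drone flight as an application and leave richer robot dynamics for future work.

Actuator dynamics are known to interfere with avoidance. Constant-divergence landing with a fixed gain oscillates near the ground [7], which has motivated gain adaptation [8]. Unmodeled input dynamics can invalidate control barrier functions [9], and closing-speed bounds that account for a quadrotor's reorientation time are derived in [10]. The landing and closing-speed analyses concern motion toward a surface, and they suggest that a well-chosen gain profile could make DAF robust. To our knowledge, the range of speeds that DAF can handle under lag has not been determined.

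The objective of this work is to find that range, optimized over all profiles. The decisive obstruction comes from motion *along* a surface. A normal force that arrives late on a curved wall has a forward component. It supplies power of about $\tau\kappa^2\|v\|^4$, while the nominal damper removes $k_2\|v\|^2$. Above the speed at which these balance, the avoidance term accelerates the robot, however stiff it is made. We prove that the resulting limit has order $\tau^{-1/2}$ in every compact $\mathcal C^3$ workspace, and we find its leading constant in sphere worlds.

Three ideas are borrowed. The adhesion used in our upper bound is that of Maury's gluey contact model [11]. Our steepness condition is a form of self-concordance [12]. The corrected controller uses the Hessian-driven damping of [13] and its integrated form, together with a Popov-type Lyapunov function.

Section II fixes the notation, and Section III defines the speed limit. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

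## II. Notation and Preliminaries

As in [1], $\mathcal X_\epsilon\subset\mathbb R^n$ is the set of admissible positions of the robot's center, and $d$ is the signed distance to $\partial\mathcal X_\epsilon$, positive inside. Where $d$ is smooth, let $\eta=\nabla d$, $\mathbf H=\nabla^2d$ and $\pi=I-\eta\eta^\top$. Then $\mathbf H\eta=0$. Along a motion with velocity $v$ and acceleration $a$,

$$\dot\eta=\mathbf Hv,\qquad \dot d=\eta^\top v,\qquad \ddot d=\eta^\top a+h,\qquad h:=v^\top\mathbf Hv. \tag{1}$$

Let $p_d$ be the target. We use three geometric constants:

- $\kappa$ is the maximum of the operator norm $\|\mathbf H\|$ on $\partial\mathcal X_\epsilon$.
- $\varrho$ is the smallest radius of a closed ball containing a connected component of $\partial\mathcal X_\epsilon$.
- $\Delta$ is the maximum of $\|p-p_d\|$ on $\mathcal X_\epsilon$.

A *sphere world* is a ball from which finitely many separated interior balls have been removed. In a sphere world, $\kappa=1/\varrho$. The stalling set of [1] is

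$$\mathcal E=\{p\in\partial\mathcal X_\epsilon:\ p-p_d=\mu\eta(p),\ \mu>0\}.$$

## III. Problem Formulation

**Assumption 1 (Workspace).** The set $\mathcal X_\epsilon$ is the closure of a bounded domain with $\mathcal C^3$ boundary in $\mathbb R^n$, $n\ge2$. For some $\epsilon_2>0$, the function $d$ is $\mathcal C^3$ near the layer $\{0\le d\le\epsilon_2\}$, and $d(p_d)>\epsilon_2$.

This is one more derivative than [1] requires.

**Assumption 2 (Profile).** The function $\gamma:(0,\infty)\to[0,\infty)$ is $\mathcal C^1$, vanishes on $[\epsilon_2,\infty)$, and satisfies $\int_0^{\epsilon_2}\gamma=\infty$.

Both assumptions are in force throughout. The profile of [1] equals $1/z$ near zero. We call a profile *steep* if

$$\gamma(z)\to\infty\quad\text{and}\quad\gamma'(z)/\gamma(z)^{3/2}\to0\qquad\text{as }z\to0.$$

In that case $\gamma^{-1/2}=o(z)$, so $z^2\gamma(z)\to\infty$. Profiles equal to $z^{-m}$ near zero are steep for $m>2$.

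For gains $k_1,k_2,k_3>0$, write $g=k_3\gamma$ and $G(z)=\int_z^\infty g$. We apply DAF through an actuator with time constant $\tau>0$:

$$\dot p=v,\qquad\dot v=a,\qquad\tau\dot a=u-a, \tag{2}$$

$$u=u_0-g(d)\eta\eta^\top v,\qquad u_0:=-k_1(p-p_d)-k_2v. \tag{3}$$

Terms containing $g$ or $G$ are zero outside the layer. The avoidance dissipation of [1] is $D_a=g(d)\dot d^2/2$.

A solution is *safe* if it exists in $\mathbf{int}(\mathcal X_\epsilon)\times\mathbb R^{2n}$ for all $t\ge0$. The vector field has linear growth wherever $d$ is bounded below. Hence an unsafe solution satisfies $\liminf_{t\to T}d=0$ for some finite $T$, and we say that it *collides*. A collision may occur with unbounded speed.

To define the speed limit, we use initial states at which the actuator and the avoidance damper are idle:

$$\mathcal I(V)=\{(p,v,0):\ p\in\mathbf{int}(\mathcal X_\epsilon),\ \|v\|\le V,\ D_a(p,v)=0\}.$$

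The *speed limit* $V^*(\tau)$ is the supremum of those $V\ge0$ for which all solutions from $\mathcal I(V)$ are safe and have a common velocity bound, with $\sup\emptyset=0$. For the lag-free system of [1], these properties hold for every $V$.

## IV. Dissipative Avoidance Under Lag

Let $\mathcal L=\frac{k_1}2\|p-p_d\|^2+\frac12\|v\|^2$ be the Lyapunov function of [1], and let $q=v+\tau a$, so that $\dot q=u$. Direct differentiation gives

$$\frac d{dt}\big(\mathcal L+\tau v^\top a\big)=\tau\|a\|^2-k_2\|v\|^2-g(d)\dot d^2, \tag{4}$$

and, inside the layer,

$$\frac d{dt}\big(\eta^\top q-G(d)\big)=\eta^\top u_0+q^\top\mathbf Hv. \tag{5}$$

Following a curved wall requires an acceleration of order $\|v\|^2$, while $\dot d$ is almost zero. The first term on the right of (4) then competes only with the second. Our main theorem quantifies this competition.

**Theorem 1.** *The following statements hold for (2)–(3).*

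1. *For every lag, all gains and every profile,*
$$V^*(\tau)\le\varrho\sqrt{k_2/\tau}+4k_2\varrho+\sqrt{k_1}\,\Delta. \tag{6}$$
2. *Fix the gains, a steep profile, $M_0>0$, and $0<c<c_1<\sqrt{k_2}/\kappa$. For all sufficiently small $\tau$, every solution with*
$$\|v(0)\|\le c\tau^{-1/2},\qquad\tau\|a(0)\|\le M_0,\qquad\tau D_a(p(0),v(0))\le M_0$$
*is safe and satisfies $\|v(t)\|<c_1\tau^{-1/2}$. Moreover, $v\to0$, and $p$ converges to $p_d$ or to the set $\mathcal E$.*
3. *For fixed gains and a steep profile, $V^*(\tau)=\Theta(\tau^{-1/2})$ as $\tau\to0$. In a sphere world,*
$$V^*(\tau)=(1+o(1))\,\varrho\sqrt{k_2/\tau}.$$

*Proof.* See Appendix A. ∎

The bound (6) contains neither $k_3$ nor $\gamma$, so it holds even if they are tuned to the lag. Item 2 makes no claim about the stability of the points of $\mathcal E$.

The proof of (6) uses initial states close to the boundary, and it does not distinguish collisions from arbitrarily large speeds. The next result removes both restrictions when the outer wall is spherical.

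**Theorem 2.** *For each $\sigma\in(0,1]$ there is $\delta_0>0$, depending only on $\sigma$, with the following property. Let $0<\delta\le\delta_0$. Suppose that $\mathcal X_\epsilon\subset\{\|p\|\le\rho\}$ and that $d(p)=\rho-\|p\|$ whenever $(1-2\delta)\rho\le\|p\|\le\rho$. Take any lag, gains and profile, and any $V$ with*

$$V\ge(1+\sigma)\rho\sqrt{k_2/\tau},\qquad k_1\rho^2\le\delta V^2\min(1,\tau V/\rho). \tag{7}$$

*Then a solution starting at clearance $\delta\rho$, with tangential velocity of norm $V$ and $a=0$, collides. So do all solutions starting sufficiently near that state.*

*Proof.* See Appendix B. ∎

For fixed gains, geometry and $\delta$, the second condition in (7) follows from the first when $\tau$ is small. For any fixed $\tau>0$, both hold when $V$ is large. Thus no profile preserves the safety theorem of [1] in such a workspace, however small the lag. If $\epsilon_2<\delta\rho$, the colliding solutions start outside the avoidance layer. In an empty ball with a steep profile, Theorems 1 and 2 show that $\rho\sqrt{k_2/\tau}$ is the asymptotic threshold for safety alone.

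Mild profiles fail earlier, in a head-on approach.

**Proposition 1.** *Let $\ell=d(p_d)$ and $0<z<\ell$. A solution from $\mathcal I(V)$ collides whenever*

$$V>(k_2+2\sqrt{k_1})\ell+G(z)+\Big(\frac2\tau\int_0^zs\,g(s)\,ds\Big)^{1/2}. \tag{8}$$

*In particular, the profile of [1] has $V^*(\tau)\le k_3\log(1/\tau)+O(1)$ as $\tau\to0$.*

*Proof.* See Appendix C. ∎

The collisions of Theorem 2 can be prevented by allowing the damper to act tangentially. Consider

$$u=u_0-g(d)\eta\eta^\top v+G(d)\mathbf Hv. \tag{9}$$

This law uses neither $\tau$ nor $a$. It requires one additional measurement, the bearing rate $\dot\eta=\mathbf Hv$.

**Theorem 3.** *Fix any $\tau>0$ and any gains in (2), (9).*

1. *All solutions are safe if and only if $\int_0^{\epsilon_2}z\gamma(z)\,dz=\infty$. In particular, every steep profile is safe.*
2. *If this integral diverges, $\mathcal X_\epsilon$ is convex, and $\tau k_1<k_2$, then $(p_d,0,0)$ is asymptotically stable and attracts all solutions.*

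*Proof.* See Appendix D. ∎

The condition $\tau k_1<k_2$ is the Routh–Hurwitz condition for the obstacle-free loop, so it cannot be relaxed for exponential stability. In nonconvex workspaces, we claim only safety for (9).

## V. Examples

Consider a planar circular room centered at the target. For motion constrained to the wall with angular velocity $\omega$, the tangential component of (2)–(3) is

$$\tau\ddot\omega+\dot\omega+k_2\omega=\tau\omega^3.$$

The profile has disappeared, and $\omega=\sqrt{k_2/\tau}$ is an unstable equilibrium. With the value $k_2=2\ \mathrm s^{-1}$ simulated in [1] and a lag of $50$ ms, it corresponds to about $6.3$ m/s on a wall of radius $1$ m. This figure illustrates the leading term only.

The table compares profiles for fixed gains as $\tau\to0$. Its second row follows from (8) with $z=\tau^{1/m}$. The first two rows are upper bounds, and we do not claim that they are attained.

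| Profile near zero | Speed limit |
|---|---|
| $z^{-1}$, as in [1] | at most $k_3\log(1/\tau)+O(1)$ |
| $z^{-m}$, $1<m<2$ | $O(\tau^{-(m-1)/m})$ |
| $z^{-m}$, $m>2$ | $\Theta(\tau^{-1/2})$, and $(1+o(1))\varrho\sqrt{k_2/\tau}$ in sphere worlds |
| any profile | at most $\varrho\sqrt{k_2/\tau}+O(1)$ |

To leading order, operating a steep DAF at speed $V$ in a sphere world therefore requires $k_2\ge\tau\kappa^2V^2$. Algorithm 1 of [1] reduces $k_2/k_1$ when the robot stalls. If this is done by reducing $k_2$, it also lowers the speed limit.

## VI. Conclusion

Under a first-order lag, the best speed limit available to DAF has order $\tau^{-1/2}$ in every compact $\mathcal C^3$ workspace. Steep profiles attain this order, and they attain the optimal leading constant in sphere worlds. The limit is set by boundary curvature and nominal damping, so a stronger normal damper cannot raise it. A curvature term restores safety when the profile is steep. The exact constant in general workspaces and the effect of input saturation remain open.

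## Appendix

### A. Proof of Theorem 1

**Item 1.** Let $V$ exceed the right side of (6). Suppose that all solutions from $\mathcal I(V)$ are safe and satisfy $\|v\|\le M$. Choose a boundary component $\Sigma$ contained in a ball with center $p_c$ and radius $\varrho$. Take initial positions converging to a point of $\Sigma$, with clearances $d_j\to0$, tangential velocities of norm $V$, and $a=0$. We show that these solutions converge to a motion on $\Sigma$ with unbounded speed, which is a contradiction.

*Step 1: tangential bounds.* Fix $T>0$, and work on the part of $[0,T]$ before the solution first leaves the layer. The constants $C$ are independent of $j$. Put

$$w=\pi v,\qquad a_T=\pi a,\qquad\tilde a=a_T+\dot d\,\mathbf Hv.$$

By (1) and $\pi u=\pi u_0$,

$$\dot w=a_T-h\eta-\dot d\,\mathbf Hv,$$

$$\dot{\tilde a}=\frac{\pi u_0-a_T}\tau+h\mathbf Hv-(a_T^\top\mathbf Hv)\eta+\dot d\,(\dot{\mathbf H}v+\mathbf Ha_T). \tag{10}$$

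The terms in $\ddot d$ have canceled. Thus $\|\dot{\tilde a}\|\le C(1+\|\tilde a\|)$. Grönwall's inequality bounds $\tilde a$, and hence also $a_T$, $\dot w$, $\dot{\tilde a}$ and $\dot h=2a_T^\top\mathbf Hv+v^\top\dot{\mathbf H}v$.

*Step 2: adhesion.* We have $\eta^\top q=\tau\ddot d+\dot d-\tau h$ and $q^\top\mathbf Hv=h+\tau a_T^\top\mathbf Hv$. Integrating (5) therefore gives

$$\tau\ddot d+\dot d=G(d)-G(d_j)+f_j(t),\qquad|f_j|+|\dot f_j|\le C.$$

Let $\Phi_j(z)=\int_{d_j}^z(G(d_j)-G(s))\,ds$, which is nonnegative. Multiplying by $\dot d$ and integrating the term $f_j\dot d$ by parts yields

$$\tfrac\tau2\dot d^2+\Phi_j(d)\le C\sup_{[0,t]}|d-d_j|.$$

For each fixed $z\in(0,\epsilon_2)$, we have $\Phi_j(z)\to\infty$, because $G(d_j)\to\infty$. Hence $d<z$ on all of $[0,T]$ for large $j$. It follows that $d\to0$, and then that $\dot d\to0$, uniformly on $[0,T]$.

*Step 3: the limiting motion.* Equations (10) give

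$$\frac d{dt}\Big(\tfrac12\|w\|^2+\tfrac{k_1}2\|p-p_d\|^2+\tau w^\top\tilde a\Big)=\tau(\|a_T\|^2+h^2)-k_2\|w\|^2+O(|\dot d|).$$

By Arzelà–Ascoli and a diagonal argument, a subsequence of $(p,w,\tilde a)$ converges locally uniformly on $[0,\infty)$. The limit defines a $\mathcal C^2$ curve in $\Sigma$, with velocity $v=w$ and acceleration $a=\tilde a-h\eta$. Its squared speed $x=\|v\|^2$ satisfies $x\le M^2$, $x(0)=V^2$, $\dot x(0)=0$, and

$$x+\tau\dot x\ge V^2-k_1\Delta^2+2\int_0^t(\tau\|a\|^2-k_2x)\,ds. \tag{11}$$

*Step 4: growth.* Put $\beta=k_2/\tau$ and $V_c=\varrho\sqrt\beta$. Expanding $\|a+\beta(p-p_c)\|^2\ge0$ gives

$$\|a\|^2\ge2\beta x-\beta^2\varrho^2-2\beta\frac d{dt}\big((p-p_c)^\top v\big).$$

Substitution in (11) yields

$$x+\tau\dot x\ge V^2-k_1\Delta^2-4k_2\varrho(V+\sqrt x)+2k_2\int_0^t(x-V_c^2)\,ds. \tag{12}$$

Choose $V_1>V_c$ with $V>V_1+4k_2\varrho+\sqrt{k_1}\Delta$. At a first time when $x=V_1^2$, we would have $\dot x\le0$ and a nonnegative integral in (12). This would imply

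$$(V_1+2k_2\varrho)^2+k_1\Delta^2\ge(V-2k_2\varrho)^2,$$

contrary to the choice of $V_1$. Thus $x>V_1^2$ for all time, and the integral in (12) tends to infinity. Since $x$ is bounded, (12) forces $\dot x\to\infty$, a contradiction.

**Item 2.** Take $p_d=0$. Here the constants $C$ are independent of the solution and of small $\tau$.

Choose $\kappa_1>\kappa$ with $c_1^2\kappa_1^2<k_2$. Let $\chi$ be a $\mathcal C^1$ cutoff with values in $[0,1]$, equal to one near the boundary, and supported in a thin layer where $\|\mathbf H\|\le\kappa_1$. Define $a_c=\chi h\eta$, $b=a+a_c$, and

$$\mathcal V=\mathcal L+\tau v^\top a+2\tau k_1p^\top v+\tau^2\|b\|^2+\tau g(d)\dot d^2.$$

We differentiate using (4) and the identities

$$2b^\top a=\|a\|^2+\|b\|^2-\|a_c\|^2,\qquad b^\top\eta=\ddot d-(1-\chi)h.$$

The terms in $\|a\|^2$, $g\dot d\ddot d$ and $p^\top a$ cancel, leaving

$$\dot{\mathcal V}=-k_2\|v\|^2+\tau\|a_c\|^2-\tau\|b\|^2-g\dot d^2+\tau g'\dot d^3+\mathcal R, \tag{13}$$

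$$\mathcal R=2\tau\big[k_1\|v\|^2-k_1p^\top a_c-k_2b^\top v+(1-\chi)g\dot dh+\tau b^\top\dot a_c\big].$$

Initially, $\mathcal V\le c^2/(2\tau)+C\tau^{-1/2}$. Let $[0,T)$ be the maximal interval on which the solution exists and

$$\|v\|<c_1\tau^{-1/2},\qquad\mathcal V<c_1^2/\tau. \tag{14}$$

We have $\frac12\|v\|^2+\tau v^\top b+\tau^2\|b\|^2\ge\frac12\tau^2\|b\|^2$ and $\tau|v^\top a_c|\le C\tau^{-1/2}$. Thus (14) implies, for a constant $C_0$,

$$\tau^2\|b\|^2\le C/\tau,\qquad\tau\sqrt g\,|\dot d|\le C_0. \tag{15}$$

By steepness, there is $d_0>0$ such that $|g'|\le g^{3/2}/(2C_0)$ on $(0,d_0]$. For $d\le d_0$, (15) gives $\tau|g'\dot d^3|\le g\dot d^2/2$. For $d>d_0$, the same term is at most $C\tau\|v\|^3\le C\sqrt\tau\|v\|^2$.

Next, $(1-\chi)g$ is bounded, and

$$\|a_c\|\le\kappa_1\|v\|^2,\qquad\|\dot a_c\|\le C(\|v\|^3+\|v\|\|b\|).$$

Using $\tau\|v\|^2\le c_1^2$ and $2\tau\|v\|\|b\|\le\sqrt\tau(\|v\|^2+\tau\|b\|^2)$, we obtain

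$$\tau\|a_c\|^2\le c_1^2\kappa_1^2\|v\|^2,\qquad|\mathcal R|\le C\sqrt\tau\,(\|v\|^2+\tau\|b\|^2).$$

Consequently, for some $\nu>0$ and all small $\tau$,

$$\dot{\mathcal V}\le-\nu(\|v\|^2+\tau\|b\|^2)\quad\text{on }[0,T). \tag{16}$$

Suppose that $T<\infty$. Since $z^2g(z)\to\infty$, (15) gives $|\dot d|\le Cd/\tau$ near the boundary. Hence $d$ is bounded below on $[0,T)$, and the solution continues past $T$. By (16), the second inequality in (14) remains strict at $T$. If the first became an equality, then $v^\top a\ge0$ at $T$, and so

$$\mathcal V(T)\ge c_1^2/(2\tau)-C\sqrt\tau>\mathcal V(0).$$

This contradicts (16). Thus $T=\infty$, which proves safety and the velocity bound.

Now fix $\tau$. The function $\mathcal V$ is bounded below, so $v,b\in L^2$ by (16). Therefore $a=b-a_c\in L^2$. Also, $a$ is bounded by (15), and Barbalat's lemma gives $v\to0$.

Let $p(t_k)\to\bar p$ with $t_k\to\infty$. Put $\Pi=I$ if $\bar p$ is interior, and $\Pi=\pi(p)$ otherwise. On $[t_k,t_k+1]$, the vector $\Pi u$ converges uniformly to $-k_1\Pi(\bar p)\bar p$. For any $\varphi\in\mathcal C_c^1(0,1)$, integration by parts gives

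$$\int\varphi(t-t_k)\Pi u\,dt=\int\varphi(t-t_k)\Pi(\tau\dot a+a)\,dt\longrightarrow0,$$

because $a\in L^2$ and $\dot\Pi$ is bounded. Hence either $\bar p=0$, or $\bar p\in\partial\mathcal X_\epsilon$ and $\bar p=\mu\eta(\bar p)$ with $|\mu|\ge d(p_d)$.

The set of limit points is connected. It is therefore $\{0\}$, or a subset of the boundary on which $\mu$ has constant sign. If that sign were negative, the right side of (5) would eventually exceed $k_1d(p_d)/2$. This is impossible, since $\eta^\top q-G(d)\le\|q\|$ is bounded above. So the limit set is $\{p_d\}$ or is contained in $\mathcal E$.

**Item 3.** Item 2 gives $\liminf_{\tau\to0}\sqrt\tau V^*\ge\sqrt{k_2}/\kappa$. Item 1 gives $\limsup_{\tau\to0}\sqrt\tau V^*\le\varrho\sqrt{k_2}$. In a sphere world, these values are equal. ∎

### B. Proof of Theorem 2

Rescale length and time so that $\rho=\tau=1$. Conditions (7) become

$$V^2\ge(1+\sigma)^2k_2,\qquad k_1\le\delta\min(V^2,V^3). \tag{17}$$

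The constants $C,C_1$ are absolute, and $\delta$ is taken small in terms of $\sigma$ alone. Put $r_1=1-2\delta$ and $\theta=\sigma/10$.

*Step 1: exact equations.* In the shell $r_1\le\|p\|<1$, write

$$r=\|p\|,\quad e=p/r,\quad y=\dot r,\quad w=v-ye,\quad S=\|w\|^2,\quad A=w^\top a,$$

and let $a_T$ be the component of $a$ orthogonal to $e$. Then

$$e^\top a=\dot y-S/r,\qquad\dot w=a_T-(S/r)e-yw/r,\qquad\dot S=2A-2yS/r,$$

$$\dot A=\|a_T\|^2-\frac Sr\Big(\dot y-\frac Sr\Big)-\frac{yA}r-A-k_2S+k_1w^\top p_d.$$

Define $N=r^4S$ and $Z=r^{-2}(\dot N+N)$. We have $\dot N=2r^3(rA+yS)$, so $Z=2r^2A+2ryS+r^2S$. In its derivative, the terms in $\dot y$ cancel:

$$\tfrac12\dot Z=r^2\|a_T\|^2+S^2+3ryA-y^2S-r^2(k_2S-k_1w^\top p_d).$$

Since $3r|yA|\le r^2\|a_T\|^2+\frac94y^2S$, $r\le1$ and $\|p_d\|\le1$,

$$\tfrac12\dot Z\ge S^2-k_2S-k_1\sqrt S-\tfrac{13}4y^2S. \tag{18}$$

The radial equation is $\frac d{dt}(e^\top a)+e^\top a=A/r+e^\top u$. Using

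$$\frac Sr=\frac N{r^5},\qquad\frac Ar=\frac3{10}\frac{\dot N}{r^5}+\frac15\frac d{dt}\Big(\frac N{r^5}\Big),$$

we integrate it to obtain

$$\dot y+y=P(r,t),\qquad P(\xi,t):=\tfrac65N(t)\xi^{-5}+F(t)-\int_{r(0)}^\xi\big(k_2+g(1-s)\big)\,ds. \tag{19}$$

Here $F(0)$ is fixed by the initial state, and

$$\dot F=r^{-5}\big(\tfrac3{10}\dot N+N\big)-k_1(r-e^\top p_d).$$

The function $P$ is decreasing in $\xi$. Beyond $g\ge0$, the estimates below use no information about the profile.

*Step 2: a continuation argument.* Consider any initial state satisfying

$$|r-1+\delta|<\tfrac\delta2,\qquad|N-V^2|<5\delta V^2,\qquad|\dot N|<\delta V^2,$$

$$y^2<\tfrac14\delta V^2,\qquad\tfrac12V^2<\dot y+y<2V^2. \tag{20}$$

These conditions define an open set containing the states in the theorem. Put $\bar N(t)=\max_{[0,t]}N$. Let $[0,T)$ be the maximal interval on which the solution exists and

$$r>r_1,\qquad\dot N+N>(1-\theta)\bar N. \tag{21}$$

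Integrating the second inequality from a time at which $N$ attains $\bar N(t)$ gives $N\ge(1-\theta)\bar N$. In particular, $\dot N\ge-N/9$ and $N\ge V^2/2$.

For $\xi\in[r_1,1)$,

$$\partial_tP=\big(\tfrac65\xi^{-5}+\tfrac3{10}r^{-5}\big)\dot N+r^{-5}N-k_1(r-e^\top p_d).$$

For small $\delta$, both $\xi^{-5}$ and $r^{-5}$ lie in $[1,1.1]$. By (17), the last term has modulus at most $4\delta N$. Hence

$$0\le\partial_tP\le2(\dot N+N). \tag{22}$$

*Step 3: radial estimates.* For $\xi\in[r_1,1)$, define

$$E_\xi=\tfrac12y^2+\int_r^\xi P(s,t)\,ds.$$

By (19) and (22),

$$\dot E_\xi=-y^2+\int_r^\xi\partial_tP\,ds\le-y^2+4\delta(\dot N+N). \tag{23}$$

The equality shows that $E_{r_1}$ is nonincreasing. Initially, $E_{r_1}\le\delta V^2/8-\delta V^2/4<0$. At $r=r_1$ it would be nonnegative, so the first inequality in (21) cannot fail.

Let $E=\sup_\xi E_\xi$, so that $E\ge y^2/2$. Monotonicity of $P$ gives

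$$E_\xi-\tfrac12y^2\le(\xi-r)P(r,t), \tag{24}$$

and thus $E(0)\le5\delta V^2$. The derivatives in (23) are locally bounded uniformly in $\xi$. Therefore $E$ is locally Lipschitz and satisfies the inequality in (23) almost everywhere.

To bound $E$, put $x=r-\xi$ and $J_\xi=E_\xi+xy/2+x^2/4$. From (19), (23), (24) and $|x|\le2\delta$,

$$\dot J_\xi\le-\tfrac14y^2-\tfrac12E_\xi+4\delta(\dot N+N)\le-\tfrac12J_\xi+\delta^2+4\delta(\dot N+N).$$

Scalar comparison applied to $J_\xi-4\delta N$ gives $J_\xi\le C(\delta\bar N+\delta^2)$. Also, $\sup_\xi J_\xi\ge E-y^2/4\ge E/2$. Hence $E\le C_1(\delta\bar N+\delta^2)$.

Set $\psi=\max(0,E-4\delta N-C_1\delta\bar N)$. Where $\psi>0$, (23) gives $\dot\psi\le-y^2+4\delta N$. Where $\psi=0$, we have $\dot\psi=0$ almost everywhere and $y^2\le2E\le C\delta\bar N$. In both cases,

$$0\le\psi\le C_1\delta^2,\qquad y^2\le C\delta\bar N-\dot\psi\quad\text{a.e.} \tag{25}$$

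*Step 4: tangential growth.* We have $(1-\theta)\bar N\le S\le2\bar N$ and $\bar N\ge(1-5\delta)V^2$. Since $(1+\sigma)^2(1-\theta)\ge1+\sigma$, (17) implies

$$S^2-k_2S-k_1\sqrt S\ge(\sigma/2-C\delta)S^2\ge(0.4\sigma-C\delta)\bar N^2.$$

Inserting this and (25) in (18) gives, for small $\delta$,

$$\dot Z\ge\tfrac\sigma2\bar N^2+13\bar N\dot\psi.$$

Because $\bar N$ is nondecreasing, integration by parts gives $\int_{t_1}^t\bar N\dot\psi\ge-C_1\delta^2\bar N(t)$. Thus, for $t_1\le t<T$,

$$Z(t)\ge Z(t_1)+\frac\sigma2\int_{t_1}^t\bar N^2\,ds-C\delta^2\bar N(t). \tag{26}$$

Take $t_1$ to be the first time at which $N=\bar N(t)$. If $t_1>0$, then $\dot N(t_1)\ge0$. If $t_1=0$, then (20) applies. In either case, $Z(t_1)\ge(1-2\delta)\bar N(t)$. It follows from (26) that

$$\dot N+N=r^2Z\ge(1-C\delta)\bar N.$$

For $C\delta<\theta$, the second inequality in (21) cannot fail either. Therefore $T$ is the maximal existence time.

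*Step 5: finite-time collision.* Suppose that $T=\infty$, and put

$$X(t)=\frac{V^2}2+\frac\sigma2\int_0^t\bar N^2\,ds.$$

Using (26) with $t_1=0$, together with $Z(0)\ge V^2/2$ and $\bar N\le2Z$, we obtain $\dot N+N\ge X/2$. For $0\le s\le1$, this gives $N(t+s)\ge X(t)s/4$. Consequently,

$$X(t+s)\ge X(t)+\frac\sigma{96}X(t)^2s^3.$$

The function $X$ tends to infinity, since $\bar N\ge V^2/2$. Once $X\ge96/\sigma$, it doubles within time $(96/(\sigma X))^{1/3}$. These doubling times have a finite sum, which contradicts $T=\infty$. Every solution satisfying (20) therefore collides. ∎

### C. Proof of Proposition 1

Start at $p_d$ with $a=0$ and speed $V$, heading toward a nearest boundary point. On this segment, $d=\ell-x$, where $x$ is the displacement. Within the layer, $\eta$ is constant along the segment and $\mathbf Hv=0$. The motion is therefore rectilinear, and $y=\dot x$ satisfies

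$$\tau\dot y+y=V-k_2x-k_1\int_0^tx\,ds-G(\ell-x).$$

Put

$$y_0=\sqrt{k_1}\,\ell,\qquad Y=V-(k_2+\sqrt{k_1})\ell-G(z),\qquad K=\frac2\tau\int_0^zs\,g(s)\,ds.$$

Condition (8) says that $Y>y_0+\sqrt K$.

While $y\ge y_0$, the elapsed time is at most $1/\sqrt{k_1}$, so $k_1\int_0^tx\le\sqrt{k_1}\ell$. If also $y\le Y$, then

$$\tau y\frac{dy}{dx}\ge-\max\big(0,G(\ell-x)-G(z)\big).$$

Since $y(0)\ge Y$ and $\int_0^z(G(s)-G(z))\,ds=\int_0^zs\,g(s)\,ds$, we obtain $y^2\ge Y^2-K>y_0^2$. Thus $y$ stays above $y_0$ until the boundary is reached.

For the profile of [1], $G(z)=k_3\log(1/z)+O(1)$ and $K=2k_3z/\tau$ for small $z$. Taking $z=\tau$ proves the last claim. ∎

### D. Proof of Theorem 3

Take $p_d=0$ and define $W(p)=\int_{d(p)}^\infty G$. Then

$$\nabla W=-G\eta,\qquad\nabla^2W=g\eta\eta^\top-G\mathbf H,$$

so (9) reads $u=u_0-\nabla^2W\,v$. By Fubini's theorem, $W$ tends to infinity at the boundary exactly when $\int_0^{\epsilon_2}z\gamma=\infty$. Define $\zeta$ as a function of the state by

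$$k_1\zeta=-(\tau a+v+k_2p+\nabla W).$$

The closed loop gives $\dot\zeta=p$.

For Item 1, we have

$$\frac d{dt}\Big(\tfrac\tau2\|v\|^2+\tfrac{k_2}2\|p\|^2+W\Big)=-\|v\|^2-k_1\zeta^\top v\le\tfrac{k_1^2}4\big(\|\zeta(0)\|+\Delta t\big)^2.$$

Thus $W$ is bounded on bounded time intervals, which proves safety when the integral diverges. If the integral converges, the right side of (8) is finite. The colliding solution of Appendix C has $\mathbf Hv=0$, so it also solves (2), (9).

For Item 2, let

$$\mathcal W=\tfrac12\|p+\tau v\|^2+\tfrac{k_1}2\|\zeta+\tau p\|^2+\tfrac\tau2(k_2-\tau k_1)\|p\|^2+\tau W.$$

This function is positive definite and has compact sublevel sets in $\mathbf{int}(\mathcal X_\epsilon)\times\mathbb R^{2n}$. Its derivative is

$$\dot{\mathcal W}=-(k_2-\tau k_1)\|p\|^2+G(d)\,\eta^\top p.$$

In a convex workspace, $d$ is concave, so $\eta^\top p\le d(p)-d(p_d)<0$ throughout the layer. Hence $\dot{\mathcal W}\le-(k_2-\tau k_1)\|p\|^2$. The only solution with $p\equiv0$ is the equilibrium, and LaSalle's invariance principle completes the proof. ∎
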